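\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\GI}{\mathbf{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ent}{\mathbf{Ent}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\gap}{\mathrm{gap}(\nu)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The log-Sobolev inequality for the lamplighter]
{A Short Proof of the Logarithmic Sobolev Inequality for the Lamplighter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{logarithmic Sobolev inequality, lamplighter graph, spectral gap}
\subjclass{60E15, 60J27}

\begin{abstract}
We give a short proof of the upper bound of Abakumov et al.\ on the
logarithmic Sobolev constant of a finite reversible lamplighter chain. The
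only functional inequality used on the base is the Poincar\'e inequality. The
bound is proved in a corrected form, slightly stronger than what the original
argument yields. Examples show that the original statement needs a lower bound
on the flip rates and a change of constants.
\end{abstract}

\maketitle

Put a lamp at every vertex of a finite graph $G$, and let a walker move on
$G$, switching from time to time the lamp where he or she stands. The state of
this system is a pair $(\sigma,x)\in\{0,1\}^G\times G$. Such pairs are the
vertices of the \emph{lamplighter graph} $G^\diamond=\{0,1\}\wr G$ with
\emph{base} $G$.

Mixing times of random walks on $G^\diamond$ were studied by H\"aggstr\"om and
Jonasson \cite{HJ}, Peres and Revelle \cite{PR}, and Ganapathy and Tetali
\cite{GT}, among others. Abakumov et al.\ \cite{A} considered the logarithmic
Sobolev constant. For lamps flipped at a fixed rate and a walk with uniform
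stationary law, their main theorem bounds it by a constant times $|G|$ divided
by the spectral gap of the base. It also covers non-uniform walks and
interacting lamps. Salez, Tikhomirov and Youssef \cite{STY} used the estimates
of \cite{A} to find the order of the modified log-Sobolev constant when the
base has bounded degree. We know of no other proof of the theorem than the
original one.

That proof conditions on the position of the walker. One part of the entropy
is handled by the log-Sobolev inequality of the base, an estimate on gradients
of conditional $L^2$ norms, and the comparison of Diaconis and Saloff-Coste
\cite{DSC} between log-Sobolev constant and spectral gap. The other part
produces flips of lamps far from the walker, and each of these is rewritten as
a path of three steps.

In this note we compare a function $f(\sigma,x)$ with one function of the
lamps alone, its root mean square $F(\sigma)$ over the position of the walker.
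Replacing $f$ by $F$ causes an error in the entropy and an error in the energy
of the lamps. Both are controlled by $\|f-F\|_2^2$, and hence by the
Poincar\'e inequality of the base. So the log-Sobolev inequality of the base,
the gradient estimate, the comparison theorem and the paths all drop out.

Two ideas are kept from \cite{A}: to invoke the log-Sobolev inequality of the
lamps, and to pay for distant lamps with the spectral gap. Root mean squares
are the usual averages in decompositions of entropy, see \cite{LY,JSTV}. Our
estimate of the entropy error is a crude form of the classical comparison
between relative entropy and Hellinger distance for bounded densities, see for
instance \cite{BM}. We prove it in one line.

Section 1 contains the notation and the statements, and explains how they
differ from those of \cite{A}. The proofs are in Section 2. Section 3 gives
examples, including those which show that a correction is needed.

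\section{Setting and results}

Assume that $|G|\ge2$. The walker moves according to an irreducible Markov
kernel $p$ on $G$, reversible for a probability measure $\nu$. Write
$\nu^*=\min_x\nu(x)$. Let $\sigma^x$ be the configuration $\sigma$ with the
lamp at $x$ switched. The flip rates $c_x(\sigma)\ge0$ satisfy the detailed
balance condition
$$
\mu(\sigma)c_x(\sigma)=\mu(\sigma^x)c_x(\sigma^x)
$$
for some probability measure $\mu$ on $\{0,1\}^G$, which we take not to be a
point mass. As in \cite{A}, the lamplighter has generator
$$
\GI f(\sigma,x)=\frac12\sum_y p(x,y)\big(f(\sigma,y)-f(\sigma,x)\big)
+\frac12c_x(\sigma)\big(f(\sigma^x,x)-f(\sigma,x)\big),
$$
and it is reversible for $\pi=\mu\times\nu$.

For $g:G\to\dR$ and $\varphi:\{0,1\}^G\to\dR$, put
\begin{align*}
\cE_\nu(g)&=\frac12\sum_{x,y}\nu(x)p(x,y)\big(g(y)-g(x)\big)^2,\\
\cE_x(\varphi)&=\frac12\sum_\sigma\mu(\sigma)c_x(\sigma)
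\big(\varphi(\sigma^x)-\varphi(\sigma)\big)^2,
\qquad \cE_\mu(\varphi)=\sum_x\cE_x(\varphi).
\end{align*}
The Dirichlet form of $\GI$ is $\cE_\pi=\frac12(\cE_b+\cE_\ell)$, where
$$
\cE_b(f)=\sum_\sigma\mu(\sigma)\,\cE_\nu\big(f(\sigma,\cdot)\big),
\qquad
\cE_\ell(f)=\sum_x\nu(x)\,\cE_x\big(f(\cdot,x)\big).
$$
The log-Sobolev constant $C_{LS}(\pi)$ is the least $C$ such that, for all
$f$,
$$
\ent_\pi(f^2):=\pi(f^2\log f^2)-\pi(f^2)\log\pi(f^2)\le C\,\cE_\pi(f).
$$
The constants $C_{LS}(\mu)$ and $C_{LS}(\nu)$ are defined in the same way from
$\cE_\mu$ and $\cE_\nu$. The spectral gap is the largest number $\gap$ for
which the Poincar\'e inequality $\gap\var_\nu(g)\le\cE_\nu(g)$ holds for all
$g$.

The proofs use two classical facts. The first is the inequality of Bonami and
Gross on the discrete cube \cite{B,G}:
\begin{equation}\label{eq:cube}
C_{LS}(\mu)=1/c\qquad\text{if $\mu$ is uniform and $c_x(\sigma)\equiv c$.}
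\end{equation}
The second comes from applying a log-Sobolev inequality to $1+tf$ and letting
$t\to0$ (see \cite{DSC}): for any finite reversible chain,
\begin{equation}\label{eq:lin}
2\var(f)\le C_{LS}\,\cE(f).
\end{equation}

Here is the main theorem for uniform lamps. General $\mu$ is treated in
Theorem \ref{th:general}.

\begin{theorem}\label{th:main}
Let $\mu$ be uniform, and suppose that $c_x(\sigma)\ge c>0$ for all $x$ and
$\sigma$. Then
$$
C_{LS}(\pi)\le\frac6{\nu^*}\max\left(\frac2{\gap},\frac1c\right).
$$
In particular, if $c_x(\sigma)\equiv1/2$ and $\gap\le1$, then for all $f$,
\begin{equation}\label{eq:six}
\ent_\pi(f^2)\le\frac{6}{\nu^*\gap}\big(\cE_b(f)+\cE_\ell(f)\big)
=\frac{12}{\nu^*\gap}\,\cE_\pi(f).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:statement}
Theorem 1 of \cite{A} (we refer throughout to the arXiv version) asserts that
$C_{LS}(\pi)\le6/(\nu^*\gap)$ whenever $\mu$ is uniform and
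$c_x(\sigma)\le1/2$. Taken literally this is false. Small rates make
$C_{LS}(\pi)$ arbitrarily large, and even for $c_x(\sigma)\equiv1/2$ the
constant $6$ fails on the complete graph (Section \ref{sec:complete}). The
proof in \cite{A} takes $C_{LS}(\mu)=2$, which is the value for rates equal to
$1/2$. It also uses $\gap\le1$, and it reads off the constant in front of
$\cE_b+\cE_\ell$ rather than $\cE_\pi$. With these three conventions the
assertion is exactly \eqref{eq:six}.
\end{remark}

The next statement is a complement about the numerical constant, and is not
needed for Theorems \ref{th:main} and \ref{th:general}. It shows that the
constant $6$ does hold in front of $\cE_\pi$ when $\nu^*$ and $\gap$ are
small.

\begin{proposition}\label{prop:constant}
Let $\mu$ be uniform and $c_x(\sigma)\equiv1/2$. Then
$$
C_{LS}(\pi)\le\frac{4+4\,\gap+12\sqrt{\nu^*}}{\nu^*\gap}.
$$
In particular $C_{LS}(\pi)\le6/(\nu^*\gap)$ if $2\,\gap+6\sqrt{\nu^*}\le1$.
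\end{proposition}

\section{Proofs}

\subsection{Proof of Theorem \ref{th:main}}
The argument is the same for interacting lamps, so we prove the following
corrected form of \cite[Theorem 4]{A}.

\begin{theorem}\label{th:general}
Suppose that $c_x(\sigma)\le a$ for all $x$ and $\sigma$, and that
$C_{LS}(\mu)$ is finite. Then every $f:G^\diamond\to\dR$ satisfies
\begin{equation}\label{eq:general}
\ent_\pi(f^2)\le\frac{3C_{LS}(\mu)}{\nu^*}
\left(\cE_\ell(f)+\frac{2a}{\gap}\,\cE_b(f)\right).
\end{equation}
Consequently,
$$
C_{LS}(\pi)\le\frac{6C_{LS}(\mu)}{\nu^*}\max\left(\frac{2a}{\gap},1\right).
$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Lowering all the rates to $c$ preserves detailed balance and does not increase
$\cE_\pi$. Now apply Theorem \ref{th:general} with $a=c$ and, by
\eqref{eq:cube}, $C_{LS}(\mu)=1/c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
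Write $K=C_{LS}(\mu)$ and $r=1/\sqrt{\nu^*}$. By the inequality
$(s-t)^2\le2s^2+2t^2$ and detailed balance,
\begin{equation}\label{eq:flip}
\cE_x(\varphi)\le2\mu(c_x\varphi^2)\le2a\,\mu(\varphi^2).
\end{equation}
Taking for $\varphi$ a centered function of a single lamp and comparing with
\eqref{eq:lin}, we see that $aK\ge1$.

Passing from $f$ to $|f|$ does not increase $\cE_b$ or $\cE_\ell$, so by
continuity we may assume that $f>0$. Set
$$
F(\sigma)=\nu\big(f(\sigma,\cdot)^2\big)^{1/2},
\qquad
\delta=\pi\big((f-F)^2\big),
$$
where $F$ is also viewed as a function on $G^\diamond$. Then
$\pi(F^2)=\pi(f^2)$, and $f\le rF$ because
$\nu(x)f(\sigma,x)^2\le F(\sigma)^2$.

\smallskip
\emph{The entropy.} For $0<u\le r$, the bound $\log u\le u-1$ gives
$$
u^2\log u^2-u^2+1\le(2u+1)(u-1)^2\le3r(u-1)^2 .
$$
Take $u=f/F$, multiply by $F^2$ and integrate:
\begin{equation}\label{eq:entropy}
\ent_\pi(f^2)-\ent_\mu(F^2)=\pi\Big(f^2\log\frac{f^2}{F^2}\Big)\le3r\delta .
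\end{equation}

\emph{The energy.} Since $F$ does not depend on the position of the walker,
$\cE_\mu(F)\le r^2\cE_\ell(F)$. By \eqref{eq:flip},
$\cE_\ell(F-f)\le2a\delta$. Using $(s+t)^2\le3s^2+\frac32t^2$ for
$F=f+(F-f)$, we get
\begin{equation}\label{eq:energy}
\ent_\mu(F^2)\le Kr^2\cE_\ell(F)\le3Kr^2\big(\cE_\ell(f)+a\delta\big).
\end{equation}

\emph{The distance.} Fix $\sigma$ and let $m=\nu(f(\sigma,\cdot))$. Then
$m\le F$, and $m\ge F/r$ because $F^2=\nu(f^2)\le rFm$. Hence
$$
\Big(1+\frac1r\Big)\nu\big((f-F)^2\big)
=2\Big(F+\frac Fr\Big)(F-m)\le2(F^2-m^2)=2\var_\nu(f).
$$
Apply the Poincar\'e inequality and average over $\sigma$:
\begin{equation}\label{eq:distance}
\Big(1+\frac1r\Big)\delta\le\frac{2}{\gap}\,\cE_b(f).
\end{equation}

Adding \eqref{eq:entropy} and \eqref{eq:energy}, and using $aK\ge1$, we obtain
$$
\ent_\pi(f^2)\le3Kr^2\Big(\cE_\ell(f)+a\Big(1+\frac1r\Big)\delta\Big).
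$$
With \eqref{eq:distance} this is \eqref{eq:general}. The bound on
$C_{LS}(\pi)$ follows from $\cE_b+\cE_\ell=2\cE_\pi$.
\end{proof}

\begin{remark}\label{rem:comparison}
Nothing is lost with respect to the original argument. The estimates obtained
in the proof of \cite[Theorem 4]{A} add up to \eqref{eq:general} with the
extra term $C_{LS}(\nu)\,\cE_b(f)$ on the right. The conclusion stated there is
\begin{equation}\label{eq:printed}
C_{LS}(\pi)\le\frac1{2\nu^*}\max\left(\frac{1+12a}{\gap},6C_{LS}(\mu)\right).
\end{equation}
In passing to \eqref{eq:printed}, the factor $2$ of Remark
\ref{rem:statement} and the factor $C_{LS}(\mu)$ multiplying $a$ were omitted.
Section \ref{sec:torus} shows that, without the latter, the bound fails even
up to a universal constant.
\end{remark}

\subsection{Proof of Proposition \ref{prop:constant}}
We keep the notation above, together with \eqref{eq:entropy} and
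\eqref{eq:distance}, and we sharpen \eqref{eq:energy}. The tool is the
expansion in characters of the cube, which Scarabotti and Tolli \cite{ST} used
to compute spectra of lamplighter walks. Write $\lambda=\gap$, and
$\|\cdot\|$ for the norm of $L^2(\nu)$.

Let $g:G\to\dR$ be non-zero and put $t=\nu(g)/\|g\|$, so that $|t|\le1$. The
constant function $\|g\|$ is at distance $\var_\nu(g)^{1/2}$ from $tg$.
Restricting both functions to a set $S\subset G$ and using the triangle
inequality, we get
$\nu(S)^{1/2}\|g\|\le\|\ind_Sg\|+\var_\nu(g)^{1/2}$. Since $|S|\le r^2\nu(S)$,
the Poincar\'e and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:mode}
|S|\,\|g\|^2\le r^2\Big(1+\frac1\lambda\Big)
\big(\|\ind_Sg\|^2+\cE_\nu(g)\big).
\end{equation}

Now expand $f(\sigma,x)=\sum_{S\subset G}f_S(x)\prod_{y\in S}(-1)^{\sigma(y)}$.
By orthogonality,
$$
\cE_\ell(f)=\sum_S\|\ind_Sf_S\|^2,\qquad \cE_b(f)=\sum_S\cE_\nu(f_S).
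$$
As $F(\sigma)=\|f(\sigma,\cdot)\|$, the triangle inequality and
\eqref{eq:mode} yield
\begin{align*}
\cE_\mu(F)
&\le\frac14\sum_{\sigma,x}\mu(\sigma)\|f(\sigma^x,\cdot)-f(\sigma,\cdot)\|^2\\
&=\sum_S|S|\,\|f_S\|^2
\le2r^2\Big(1+\frac1\lambda\Big)\cE_\pi(f).
\end{align*}
By \eqref{eq:distance}, $\delta\le4\cE_\pi(f)/\lambda$. So \eqref{eq:cube} and
\eqref{eq:entropy} give
$$
\ent_\pi(f^2)\le2\cE_\mu(F)+3r\delta
\le\Big(4r^2+\frac{4r^2+12r}{\lambda}\Big)\cE_\pi(f),
$$
which is the stated bound. \qed

\section{Examples}

\subsection{The torus}\label{sec:torus}
For simple random walk on $\dZ_n^d$ with $n\ge3$, one has $\nu^*=n^{-d}$ and
$\gap=(1-\cos(2\pi/n))/d$. Fix $d$. If the flip rates and $C_{LS}(\mu)$ are
bounded uniformly in $n$, Theorem \ref{th:general} recovers the estimate
$C_{LS}(\pi)=O(n^{d+2})$ of \cite{A}.

The torus with two points shows why $C_{LS}(\mu)$ and $1/\gap$ appear as a
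product in Theorem \ref{th:general}. Let $G=\{0,1\}$ and
$p(0,1)=p(1,0)=\varepsilon/2$ with $0<\varepsilon\le1$, so that $\nu^*=1/2$
and $\gap=\varepsilon$. Let each lamp be switched on at rate $q<1/2$ and off
at rate $1-q$. Then $\mu$ is a product of Bernoulli measures of parameter $q$,
we may take $a=1$, and $C_{LS}(\mu)=\frac1{1-2q}\log\frac{1-q}q$ by \cite{DSC}.

Let $f$ be the indicator of the event $\{\sigma(0)=1,\ x=1\}$. Then
$$
\cE_\ell(f)=0,\qquad \cE_b(f)=\frac{q\varepsilon}4,\qquad
\ent_\pi(f^2)=\frac q2\log\frac2q,
$$
whence $C_{LS}(\pi)\ge\frac4\varepsilon\log\frac2q$. Take
$\varepsilon=1/\log(1/q)$ and let $q\to0$. This lower bound is of order
$\log^2(1/q)$, whereas the right-hand side of \eqref{eq:printed} is of order
$\log(1/q)$.

\subsection{The complete graph}\label{sec:complete}
Let $G=K_n$ with $n\ge2$ and $p(x,y)=1/n$ for all $x,y$, so that $\nu^*=1/n$
and $\gap=1$. Let $\mu$ be uniform.

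Suppose first that $c_x(\sigma)\equiv c\in(0,1/2]$. Following \cite{A}, test
the inequality on the indicator $f$ of the event that all lamps are on. Here
$\ent_\pi(f^2)=2^{-n}n\log2$ and $\cE_\pi(f)=2^{-n}c/2$. Together with Theorem
\ref{th:main}, this gives
$$
\frac{2n\log2}{c}\le C_{LS}(\pi)\le\frac{6n}c .
$$
So a lower bound on the rates cannot be avoided.

Now let $c=1/2$. Fix a vertex $o$ and take $f(\sigma,x)=(-1)^{\sigma(o)}g(x)$,
where $g(o)=1$ and $g=2$ elsewhere. Then
$$
\var_\pi(f)=\frac{4n-3}n,\qquad \cE_b(f)=\frac{n-1}{n^2},\qquad
\cE_\ell(f)=\frac1n .
$$
By \eqref{eq:lin}, $C_{LS}(\pi)\ge4n(4n-3)/(2n-1)\ge8n-3$. Combining this with
Proposition \ref{prop:constant}, we find
$$
6n<8n-3\le C_{LS}(\pi)\le8n+12\sqrt n .
$$
Thus the bound $6/(\nu^*\gap)$ fails for every $n\ge2$, and $C_{LS}(\pi)$ is
asymptotic to $8n$.

\end{document}
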